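# Causality and Consistency of Recursive Least Squares with Data-Dependent Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive least squares with variable-rate forgetting (VRF) is analyzed for deterministic regressors, sub-Gaussian noise, and forgetting factors $\beta_k\ge1$ that depend on the measurements. If the dependence is causal, then VRF is consistent in probability whenever its covariance matrix $P_k$ tends to zero in probability. Neither persistent excitation nor boundedness is needed, and the underlying error bound has no logarithmic factor. A two-parameter example with Gaussian noise shows that this conclusion fails when the forgetting factors are chosen in hindsight. For such factors and bounded regressors, the threshold is determined: $\|P_k\|=o(1/\log\log k)$ implies consistency, whereas $\|P_k\|=O(1/\log\log k)$ does not.

## 1 Introduction

The forgetting factor of recursive least squares is often adjusted according to the observed residuals [1]. The weights in the least squares cost then depend on the noise that they are meant to average out. It is therefore unclear whether a small covariance matrix $P_k$ still indicates a small error.

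Bruce, Goel, and Bernstein [2] formulate such algorithms as recursive least squares with variable-rate forgetting (VRF). For bounded, persistent regressors and Gaussian noise, they give one sufficient and one necessary condition for consistency. Their proof uses the Gaussian distribution of the estimate, and thus treats the forgetting factors $\beta_k$ as deterministic. The rules proposed in [2, Section 6], however, compute $\beta_k$ from residuals that include the current one.

Other results do not close this gap. Without forgetting, $P_k\to0$ implies strong consistency for deterministic regressors [3], but not for regressors generated by feedback [4]. For general forgetting schemes, [5] proves ultimate boundedness under persistency and bounded noise. The self-normalized bound of [6] is extended to weighted least squares in [7], and [8] shows that the extension is valid at each fixed time, though not uniformly in time. These bounds allow feedback, but they contain a log-determinant term and require predictable weights. If $\beta_k$ depends on the current measurement, then the weighted noise sum need not be a martingale.

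This paper determines how far the consistency theory of [2] extends to data-dependent $\beta_k\ge1$, assuming deterministic regressors and sub-Gaussian noise. There are three contributions.

The first is Theorem 1, which bounds the error for every causal forgetting rule. At each fixed step and for each deterministic $\delta$, the error on the event $\|P_k\|\le\delta$ is at most of order $\sigma\sqrt{n\delta}$ with high probability, where $n$ is the number of parameters and $\sigma$ is the noise level. Hence $P_k\to0$ in probability implies consistency (Corollary 1). For bounded, persistent regressors and nondegenerate Gaussian noise, this condition is also necessary (Corollary 2).

The second is Theorem 2, which allows the forgetting factors to depend on future measurements, as happens when they are tuned on a recorded data set. For $n=1$, nothing is lost. For general $n$ and bounded regressors, $\|P_k\|\log\log k\to0$ in probability implies consistency (Corollary 3).

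The third is Theorem 3, an example with $n=2$ and bounded regressors in which VRF is inconsistent although $\|P_k\|=O(1/\log\log k)$ for every realization. Thus causality cannot be removed from Corollary 1, and the rate in Corollary 3 cannot be relaxed. A separation between one and two dimensions is known for self-normalized sums with adaptively chosen regressors [9]. Here the regressors are fixed in advance, and only a scalar forgetting factor is chosen.

Throughout, $\mathbb N^n$ and $\mathbb P^n$ are the sets of $n\times n$ positive-semidefinite and positive-definite matrices, and inequalities between symmetric matrices refer to the semidefinite order. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|u\|_A\triangleq(u^{\rm T}Au)^{1/2}$, and $A^+$ is the pseudoinverse of $A$. For integers $a\le b$, we write $[a,b)\triangleq\{a,\dots,b-1\}$.

## 2 Problem Formulation

Let $\theta\in\mathbb R^n$, $P_0\in\mathbb P^n$, and $(\phi_k)_{k\ge0}\subset\mathbb R^{p\times n}$ be deterministic, and let $y_k=\phi_k\theta+\nu_k$. Let $(\mathcal F_k)_{k\ge0}$ be a filtration such that the initial estimate $\theta_0$ is $\mathcal F_0$-measurable and $\nu_k$ is $\mathcal F_{k+1}$-measurable. We assume that, for some $\sigma>0$, all $k\ge0$, and all $u\in\mathbb R^p$,

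$$\mathbb E[\exp(u^{\rm T}\nu_k)\mid\mathcal F_k]\le\exp(\sigma^2\|u\|^2/2).\tag{1}$$

Gaussian white noise with variance $V$, independent of $\theta_0$, satisfies (1) with $\sigma^2=\lambda_{\max}(V)$.

**Definition 1.** A *forgetting sequence* is a sequence $(\beta_k)_{k\ge0}$ of random variables with values in $[1,\infty)$. It is *causal* if each $\beta_k$ is $\mathcal F_{k+1}$-measurable.

A causal $\beta_k$ may thus be any measurable function of $y_0,\dots,y_k$ with values in $[1,\infty)$. In information form, VRF [2] is given by

$$P_{k+1}^{-1}=\beta_k^{-1}P_k^{-1}+\phi_k^{\rm T}\phi_k,\qquad \theta_{k+1}=\theta_k+P_{k+1}\phi_k^{\rm T}(y_k-\phi_k\theta_k).\tag{2}$$

Define $\tilde\theta_k\triangleq\theta_k-\theta$, $\rho_k\triangleq\beta_0\cdots\beta_k$, and $\rho_{-1}\triangleq1$. As in [2], VRF is *consistent* if $\tilde\theta_k\to0$ in probability.

The following notation refers to a fixed step $k\ge1$ and a fixed deterministic $Q\in\mathbb P^n$. The weights $w_i\triangleq\rho_i/\rho_{k-1}$ satisfy $0<w_{-1}\le\dots\le w_{k-1}=1$. Let $S_i\triangleq\phi_i^{\rm T}\phi_i$ for $0\le i<k$. By induction, (2) yields

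$$P_k^{-1}=w_{-1}P_0^{-1}+\sum_{i=0}^{k-1}w_iS_i,\qquad P_k^{-1}\tilde\theta_k=w_{-1}P_0^{-1}\tilde\theta_0+z,\tag{3}$$

where $z\triangleq\sum_{i=0}^{k-1}w_i\phi_i^{\rm T}\nu_i$. Since $w_{-1}P_k\le P_0$, on the event $P_k^{-1}\ge Q$ we have

$$\|\tilde\theta_k\|_Q\le\Delta+\|P_kz\|_Q,\qquad \Delta\triangleq\|\tilde\theta_0\|_{P_0^{-1}}.\tag{4}$$

It is convenient to treat $Q$ as a fictitious final measurement. We therefore define

$$S_k\triangleq Q,\qquad G_a\triangleq\sum_{i=a}^kS_i,\quad 0\le a\le k.$$

The matrices $G_0\ge\dots\ge G_k=Q$ are deterministic. Finally, let $c_0\triangleq w_0$ and $c_a\triangleq w_a-w_{a-1}$ for $1\le a<k$, so that

$$c_a\ge0,\qquad\sum_{a=0}^{k-1}c_a=1,\qquad w_i=\sum_{a=0}^ic_a.\tag{5}$$

## 3 Consistency of VRF with Causal Forgetting

**Theorem 1.** *There exists an absolute constant $C$ with the following property. Under the assumptions of Section 2, let the forgetting sequence be causal. Then, for all $k\ge1$, all deterministic $Q\in\mathbb P^n$, and all $x\ge0$,*

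$$\Pr\Big(P_k^{-1}\ge Q\ \text{ and }\ \|\tilde\theta_k\|_Q>\Delta+C\sigma\sqrt{n+x}\Big)\le e^{-x}.\tag{6}$$

The proof gives $C=2700$, which we have not optimized. The order $\sqrt{n+x}$ is unavoidable even without forgetting. Indeed, take $\beta_i=1$, $\theta_0=\theta$, Gaussian noise with variance $\sigma^2I_p$, regressors whose Gram matrix is nonsingular, and $Q=P_k^{-1}$. As $P_0^{-1}\to0$, the distribution of $\|\tilde\theta_k\|_Q^2/\sigma^2$ tends to $\chi_n^2$.

The proof assigns to each block of measurements the largest effect that it can have on $\theta_k$, given the forgetting that precedes it. This quantity is known before the block is observed. We show that it is large for only a bounded number of disjoint blocks, regardless of $k$.

For $0\le a<k$, let $\mathcal M_a$ be the set of matrices

$$M=tP_a^{-1}+\sum_{i=a}^{k-1}d_iS_i\quad\text{such that}\quad 0<t\le1,\quad d_i\ge1,\quad M\ge(\max_id_i)Q.\tag{7}$$

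For $a\le b\le k$, the *influence* of $[a,b)$ is

$$\iota(a,b)\triangleq\sup_{M\in\mathcal M_a}\|Q^{1/2}M^{-1}(G_a-G_b)^{1/2}\|,$$

where $\sup\emptyset\triangleq0$. The influence is nondecreasing in $b$. It is a semialgebraic, and hence Borel, function of $P_a$. For causal forgetting, it is therefore $\mathcal F_a$-measurable.

Each $M$ in (7) satisfies $M\ge G_a-G_b$, and thus

$$\|Q^{1/2}M^{-1}(G_a-G_b)^{1/2}\|\le\|Q^{1/2}M^{-1/2}\|\le(\max_id_i)^{-1/2}\le1.\tag{8}$$

If $P_k^{-1}\ge Q$, then $w_a^{-1}P_k^{-1}\in\mathcal M_a$, with $t=1/\beta_a$ and $d_i=\rho_i/\rho_a$. Consequently,

$$P_k^{-1}\ge Q\quad\Longrightarrow\quad\|w_aQ^{1/2}P_k(G_a-G_b)^{1/2}\|\le\min\{\iota(a,b),\sqrt{w_a}\}.\tag{9}$$

The main step is the following deterministic bound.

**Lemma 1.** *For every realization of the forgetting sequence and every integer $j\ge1$, a family of pairwise disjoint intervals $[a,b)\subseteq[0,k)$ with $\iota(a,b)>2^{-j}$ has at most $e^{43nj}$ members.*

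**Proof.** For $B\in\mathbb N^n$ and $R\ge1$, define

$$g_R(B;a,b)\triangleq\max_{d_a,\dots,d_k\in[1,R]}\Big\|Q^{1/2}\Big(B+\sum_{i=a}^kd_iS_i\Big)^{-1}(G_a-G_b)^{1/2}\Big\|.\tag{10}$$

Since $\|Q^{1/2}M^{-1}D^{1/2}\|^2$ is the largest eigenvalue of $M^{-1}DM^{-1}Q$, the value (10) is unchanged when the same congruence is applied to all of the matrices.

Let $R=4^j$ and $\eta=2^{-j-1}$, and list the intervals from left to right as $[a_m,b_m)$, $m=1,\dots,J$. For each $m$, choose $M\in\mathcal M_{a_m}$ for which the first norm in (8) exceeds $2^{-j}$. By (8), its coefficients $d_i$ lie in $[1,R]$. Let $t_m$ be its coefficient $t$, and define $B_m\triangleq t_mP_{a_m}^{-1}$. In the identity

$$Q^{1/2}M^{-1}=(I+Q^{1/2}M^{-1}Q^{1/2})\,Q^{1/2}(M+Q)^{-1},$$

the first factor on the right has norm at most $2$. Since $S_k=Q$, it follows that $g_R(B_m;a_m,b_m)>\eta$. Furthermore,

$$B_m=\kappa_m\Big(P_0^{-1}+\sum_{i<a_m}\rho_iS_i\Big),\qquad\kappa_m\triangleq t_m/\rho_{a_m-1}.\tag{11}$$

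We bound the lengths of the monotone subsequences of $(\kappa_m)$.

*Nonincreasing subsequences.* Let $l<m$ and $\kappa_m\le\kappa_l$. Since $\kappa_m\rho_i\le1$ for $i<a_m$, (11) gives $B_m\le B_l+G_{a_l}-G_{a_m}$. Hence $B_m+G_{a_m}$ is nonincreasing along the subsequence. By Lemma A.3, the length of the subsequence is at most

$$J_1\triangleq(5R/\eta)^{4n}.$$

*Nondecreasing subsequences.* Along such a subsequence, $B_m$ is nondecreasing by (11). The function

$$\psi(B,G)\triangleq\operatorname{tr}[G(B+G)^{-1}]=n-\operatorname{tr}[B(B+G)^{-1}]$$

takes values in $[0,n]$ and is nondecreasing in $G$. Let $\tau\triangleq\eta/(2R^2)$, and group the members of the subsequence by the value of $\lfloor\psi(B_m,G_{a_m})/\tau\rfloor$. There are at most $1+n/\tau$ groups.

Let $l$ be the first member of a group, and let $m$ be any member of that group. Apply a congruence so that $G_{a_m}=I$, and define $L'\triangleq B_l+I$ and $L\triangleq B_m+I$. Then $L'^{-1}-L^{-1}\ge0$ and

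$$\operatorname{tr}(L'^{-1}-L^{-1})=\psi(B_l,G_{a_m})-\psi(B_m,G_{a_m})\le\psi(B_l,G_{a_l})-\psi(B_m,G_{a_m})<\tau.$$

For $d_i\in[1,R]$, the matrix $X\triangleq\sum_{i=a_m}^k(d_i-1)S_i$ satisfies $0\le X\le(R-1)I$. With $M'\triangleq L'+X\ge I$ and $M\triangleq L+X\ge I$, we have

$$M'^{-1}-M^{-1}=(I-M'^{-1}X)(L'^{-1}-L^{-1})(I-XM^{-1}).$$

The norm of this matrix is at most $R^2\tau=\eta/2$. Since $Q\le I$ and $G_{a_m}-G_{b_m}\le I$, it follows that $g_R(B_l;a_m,b_m)>\eta/2$.

Lemma A.3, applied with the constant matrix $B_l$, now shows that the group has at most $(10R/\eta)^{4n}$ members. The length of the subsequence is therefore at most

$$J_2\triangleq(1+n/\tau)(10R/\eta)^{4n}.$$

The Erdős–Szekeres theorem [10] states that the length of a finite real sequence is at most the product of the lengths of its longest nonincreasing and longest nondecreasing subsequences. Hence

$$J\le J_1J_2\le5n\,32^j\,(200\cdot64^j)^{4n}\le e^{43nj}.\qquad\square$$

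**Proof of Theorem 1.** A number in $(2^{-j},2^{1-j}]$, where $j\ge1$, is said to have *level* $j$. Partition $[0,k)$ into *epochs*, which are the maximal intervals on which $\lfloor\log_2\rho_i\rfloor$ is constant. The first index of an epoch is its *head*.

Whether $i$ is a head may depend on $\nu_i$. We therefore control the noise on two families of index sets that are selected predictably.

*Single indices.* By Lemma 1, at most $e^{43nj}$ indices $i$ have $\iota(i,i+1)$ of level $j$. For each positive integer $r\le e^{43nj}$, define a sequence by $X_i\triangleq(S_i^{1/2})^+\phi_i^{\rm T}$ if $i$ is the $r$th such index, and $X_i\triangleq0$ otherwise. At the selected index, $\phi_i^{\rm T}=S_i^{1/2}X_i$.

*Runs.* For $1\le i<k$, let $s(i)$ be one plus the last head strictly before $i$. Then $s(i)\le i$, and both $s(i)$ and $\iota(s(i),i+1)$ are $\mathcal F_i$-measurable. A *run of level $j$* is a nonempty set of the form

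$$\{i:\ s(i)=s\ \text{ and }\ \iota(s,i+1)\text{ has level }j\}.$$

Each run is an interval. If $h$ is its first index, then $[s,h+1)$ has influence greater than $2^{-j}$ and is contained in $\{i:s(i)=s\}$. Different runs of level $j$ have different values of $s$, so these intervals are disjoint. By Lemma 1, there are at most $e^{43nj}$ runs of level $j$.

For each such run, let $b\le k$ be the largest index with $\iota(s,b)\le2^{1-j}$, and let $D\triangleq G_s-G_b$. The run is contained in $[s,b)$, and $D$ is determined by $j$, $s$, and $P_s$. For each positive integer $r\le e^{43nj}$, define a sequence by $X_i\triangleq(D^{1/2})^+\phi_i^{\rm T}$ on the $r$th run of level $j$, and $X_i\triangleq0$ elsewhere. On the run, $S_i\le D$, and thus $\phi_i^{\rm T}=D^{1/2}X_i$.

*Noise bound.* In each of these sequences, $X_i$ is $\mathcal F_i$-measurable and $\sum_iX_iX_i^{\rm T}\le I$. Apply Lemma A.1 to each sequence of level $j$, with $x$ replaced by $x+45nj$. The total probability of failure is at most

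$$\sum_{j\ge1}2e^{43nj}e^{-x-45nj}\le e^{-x}.$$

Outside this exceptional event, for all $j$, every sequence of level $j$ satisfies

$$\max_{h\le k}\Big\|\sum_{i<h}X_i\nu_i\Big\|\le\gamma\sqrt j,\qquad\gamma\triangleq14\sigma\sqrt{n+x}.\tag{12}$$

*Summation.* Assume (12) and $P_k^{-1}\ge Q$. We bound the contribution of each epoch to $Q^{1/2}P_kz$. For each $\ell\ge0$, there is at most one epoch on which $\lfloor\log_2\rho_{k-1}\rfloor-\lfloor\log_2\rho_i\rfloor=\ell$. On this epoch, $w_i<2^{1-\ell}$. Define

$$\omega_{j\ell}\triangleq\min\{2^{1-j},2^{(1-\ell)/2}\}\le2^{(1-j)/2}\,2^{(1-\ell)/4}.$$

Let $i$ be the head of the epoch. If $\iota(i,i+1)$ has level $j$, then (9) and (12) bound the contribution of $i$ by $\omega_{j\ell}\gamma\sqrt j$. If $\iota(i,i+1)=0$, then the contribution is zero by (9).

The remaining indices of the epoch, if any, share one value $s$ of $s(\cdot)$, and $s$ belongs to the epoch. Those with $\iota(s,i+1)=0$ contribute zero. Those for which $\iota(s,i+1)$ has level $j$ form an initial segment of a run, and their contribution is

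$$w_sQ^{1/2}P_kD^{1/2}\sum_i\frac{w_i}{w_s}X_i\nu_i.$$

The ratios $w_i/w_s$ are nondecreasing and lie between $1$ and $2$. Summation by parts and (12) thus bound the norm of the sum by $3\gamma\sqrt j$. By (9), the matrix in front of the sum has norm at most $\omega_{j\ell}$.

Adding these bounds yields

$$\|P_kz\|_Q\le4\gamma\sum_{j\ge1}\sqrt j\,2^{(1-j)/2}\sum_{\ell\ge0}2^{(1-\ell)/4}\le4\gamma\,(6.31)(7.48)\le2700\,\sigma\sqrt{n+x}.$$

Now (6) follows from (4). $\square$

**Corollary 1.** *Under the assumptions of Theorem 1, if $P_k\to0$ in probability, then VRF is consistent.*

**Proof.** Let $\varepsilon,\delta>0$. Taking $Q=\delta^{-1}I$ in (6) gives

$$\Pr(\|\tilde\theta_k\|>\varepsilon)\le\Pr(\|P_k\|>\delta)+\Pr\big(\sqrt\delta\,(\Delta+C\sigma\sqrt{n+x})>\varepsilon\big)+e^{-x}.$$

Let $k\to\infty$, then $\delta\to0$, and then $x\to\infty$. $\square$

Recall from [2] that $(\phi_k)_{k\ge0}$ is *persistent*, with window $N$ and lower bound $\alpha>0$, if $\sum_{i=j}^{j+N}\phi_i^{\rm T}\phi_i\ge\alpha I$ for all $j\ge0$. The next result replaces the two conditions of [2, Corollary 1] by a single condition that is valid for all causal rules. For scalar averages with deterministic weights, a condition of this form is classical [11].

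**Corollary 2.** *Under the assumptions of Theorem 1, let $(\phi_k)_{k\ge0}$ be bounded and persistent, and let $\nu_k\sim\mathcal N(0,V)$, where $V\in\mathbb P^p$. Define $T_k\triangleq\sum_{i=0}^{k-1}\rho_i/\rho_{k-1}$. Then the following statements are equivalent: i) VRF is consistent; ii) $T_k\to\infty$ in probability; iii) $P_k\to0$ in probability.*

**Proof.** Assume *i*), and let $c\triangleq\|P_0^{-1}\|+\sup_k\|\phi_k\|^2$. Since $T_{k+1}\ge1$, (3) gives $\|P_{k+1}^{-1}\|\le cT_{k+1}$. Hence (2) implies

$$\|\phi_k^{\rm T}\nu_k\|/T_{k+1}\le c\,(\|\theta_{k+1}-\theta_k\|+\|\tilde\theta_k\|)\to0\quad\text{in probability}.$$

Let $\mathcal K\triangleq\{k:\|\phi_k\|^2\ge\alpha/(N+1)\}$. For $k\in\mathcal K$, the component of $\phi_k^{\rm T}\nu_k$ along some unit vector is Gaussian with variance at least $\alpha\lambda_{\min}(V)/(N+1)$. Thus $1/\|\phi_k^{\rm T}\nu_k\|$ is bounded in probability along $\mathcal K$, and so $T_{k+1}\to\infty$ in probability along $\mathcal K$. Every set of $N+1$ consecutive indices meets $\mathcal K$, and $T_{k+1}=1+T_k/\beta_k\le T_k+1$. This proves *ii*).

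Next, (3), (5), and persistency give

$$P_k^{-1}\ge\sum_{a=0}^{k-1}c_a\,\alpha\Big(\frac{k-a}{N+1}-1\Big)I=\alpha\Big(\frac{T_k}{N+1}-1\Big)I,$$

so *ii*) implies *iii*). Finally, *iii*) implies *i*) by Corollary 1. $\square$

Two restrictions in Corollary 1 are necessary for known reasons. First, regressors generated by feedback, such as past outputs, are excluded. For these, least squares can be inconsistent even without forgetting, although the smallest eigenvalue of the Gram matrix diverges [4].

Second, the conclusion does not hold almost surely. Take $n=p=1$, $\phi_k=1$, standard Gaussian white noise, and the deterministic forgetting sequence for which $P_k^{-1}=\sqrt{\log(k+e)}$. Then $\tilde\theta_{k+1}=(1-P_{k+1})\tilde\theta_k+P_{k+1}\nu_k$, and $\limsup_kP_{k+1}|\nu_k|=\sqrt2$ almost surely.

The next two sections concern the assumption of causality.

## 4 Consistency of VRF with Noncausal Forgetting

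**Theorem 2.** *Under the assumptions of Section 2, let the forgetting sequence be arbitrary. Let $k\ge1$, let $Q\in\mathbb P^n$ be deterministic, and define $\Lambda\triangleq1+\log_2\det(I+Q^{-1}\sum_{i=0}^{k-1}\phi_i^{\rm T}\phi_i)$. Then, for all $x\ge0$,*

$$\Pr\Big(P_k^{-1}\ge Q\ \text{ and }\ \|\tilde\theta_k\|_Q>\Delta+16\sigma\sqrt{n+x+\log\Lambda}\Big)\le e^{-x}.\tag{13}$$

*If $n=1$, then (13) holds without the term $\log\Lambda$.*

**Proof.** Define $z_a\triangleq\sum_{i=a}^{k-1}\phi_i^{\rm T}\nu_i$. By (5), $z=\sum_ac_az_a$. On the event $P_k^{-1}\ge Q$,

$$\sum_ac_aG_a=Q+\sum_{i<k}w_iS_i\le2P_k^{-1}.\tag{14}$$

Group the indices $a\in[0,k)$ by the value $\ell$ of $\lfloor\log_2\det(Q^{-1}G_a)\rfloor$. The groups are deterministic, and there are at most $\Lambda$ of them. Let $a$ belong to a group with first index $h$. The eigenvalues of $G_h^{-1}G_a$ are at most $1$ and their product exceeds $1/2$, so $G_a\ge G_h/2$.

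Apply Lemma A.1 with $X_i=G_h^{-1/2}\phi_i^{\rm T}$ for $i\in[h,k)$ and $X_i=0$ otherwise. The vector $G_h^{-1/2}z_a$ is a difference of two partial sums. Hence, with probability at least $1-e^{-x'}$, every $a$ in the group satisfies

$$\|z_a\|_{G_a^{-1}}\le4\sqrt2\,\sigma\sqrt{n+x'}.\tag{15}$$

Take $x'=x+\log\Lambda$ in every group, and denote the right-hand side of (15) by $\zeta$. With probability at least $1-e^{-x}$, (15) holds for all $a$. If, in addition, $P_k^{-1}\ge Q$, then $u\triangleq P_kz$ satisfies, by the Cauchy–Schwarz inequality and (14),

$$\|u\|_{P_k^{-1}}^2=\sum_ac_au^{\rm T}z_a\le\zeta\sum_ac_a\|u\|_{G_a}\le\sqrt2\,\zeta\,\|u\|_{P_k^{-1}}.$$

Thus $\|u\|_Q\le\sqrt2\,\zeta$, and (13) follows from (4).

For $n=1$, take instead $x'=x+\ell+1$ in group $\ell$. The total probability of failure is again at most $e^{-x}$. Since $1+x'\le(2+x)2^\ell\le(2+x)G_a/Q$, (15) gives $|z_a|\le8\sigma\sqrt{1+x}\,G_a/\sqrt Q$. By (14), $\sqrt Q\,|P_kz|\le16\sigma\sqrt{1+x}$. $\square$

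**Corollary 3.** *Under the assumptions of Theorem 2, VRF is consistent in each of the following cases: i) $n=1$ and $P_k\to0$ in probability; ii) $(\phi_k)_{k\ge0}$ is bounded and $\|P_k\|\log\log k\to0$ in probability.*

**Proof.** Case *i*) is proved in the same way as Corollary 1. For *ii*), fix $\delta,x>0$ and take $Q=\delta^{-1}(\log\log k)I$. Then $\Pr(P_k^{-1}\ge Q)\to1$ and $\log\Lambda\le\log\log k+O(1)$. Hence (13) yields

$$\limsup_{k\to\infty}\Pr(\|\tilde\theta_k\|>17\sigma\sqrt\delta)\le e^{-x}.$$

Since $\delta$ and $x$ are arbitrary, VRF is consistent. $\square$

## 5 Example: Forgetting Chosen in Hindsight

**Theorem 3.** *Let $n=2$, $p=1$, and $P_0=I$, and let $\nu_0,\nu_1,\dots$ be independent $\mathcal N(0,1)$ random variables. There exist deterministic regressors with $\|\phi_k\|\le\sqrt2$, deterministic steps $0=k_0<k_1<\cdots$, a constant $c>0$, and a forgetting rule such that, for all $\theta,\theta_0\in\mathbb R^2$, the following statements hold:*

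*i) For $k\in[k_{m-1},k_m)$, the factor $\beta_k$ lies in $[1,2]$ and is a function of $y_{k_{m-1}},\dots,y_{k_m-1}$ only.*

*ii) For every realization and all $k\ge3$, $\|P_k\|\le c/\log\log k$.*

*iii) $\lim_{m\to\infty}\Pr(\|\theta_{k_m}-\theta\|\ge1/3)=1$.*

As in the feedback example of [4], a small error in a well-excited direction is converted into a large error in a weakly excited direction. The data contain many independent *probes* of the first parameter, each on its own scale. They are preceded by one *template* for each scale, which couples the two parameters on that scale. The rule finds the probe with the largest normalized error and retains the matching template. A causal rule cannot do this, since it must choose the template before it sees the probes.

**Proof.** *Regressors.* Let $e_1,e_2$ be the standard basis of $\mathbb R^2$. Stage $m\ge1$ occupies the steps $[k_{m-1},k_m)$. Given $k_{m-1}$, let $J\triangleq2^m$ and $q\triangleq J^4$. For $j=1,\dots,J$, define

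$$h_j\triangleq mq^{J+1-j},\qquad t_j\triangleq q^{-(J+2)(J+1-j)},\qquad W_j\triangleq h_j/t_j,$$

and let $U\triangleq k_{m-1}+2JW_1$. A *pause* consists of $U$ zero regressors. The stage consists of the following blocks, in order:

1. The *opening*, which has $U$ copies each of $e_1^{\rm T}$ and $e_2^{\rm T}$.
2. For $j=1,\dots,J$, a pause followed by *template $j$*, which has $W_j$ copies each of $e_1^{\rm T}$ and $e_1^{\rm T}+\sqrt{m/h_j}\,e_2^{\rm T}$.
3. For $j=1,\dots,J$, a pause followed by *probe $j$*, which has $h_j$ copies of $e_1^{\rm T}$.

The sum of $\phi_i^{\rm T}\phi_i$ over template $j$ is $t_j^{-1}D_jKD_j$, where

$$D_j\triangleq\operatorname{diag}(\sqrt{h_j},\sqrt m),\qquad K\triangleq\begin{bmatrix}2&1\\1&1\end{bmatrix}\ge\tfrac13I.\tag{16}$$

*Forgetting rule.* Let $\bar y_0$ be the average of the $U$ measurements in the opening that have regressor $e_1^{\rm T}$. Let $\bar y_j$ be the average of the measurements in probe $j$, and let $j^*$ be the smallest maximizer of $\sqrt{h_j}(\bar y_j-\bar y_0)$. Within the stage, define

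$$\beta_k\triangleq\begin{cases}(U/m)^{1/U},&k\text{ in the pause before template }j^*,\\ t_{j^*}^{-1/U},&k\text{ in the pause before probe }j^*,\\ 1,&\text{otherwise}.\end{cases}$$

The two selected pauses multiply $P_k^{-1}$ by $m/U$ and $t_{j^*}$, respectively. Since $U/m$ and $1/t_{j^*}$ lie between $1$ and $U$, and $U^{1/U}\le2$, statement *i*) holds.

*Covariance bound.* The matrix $P_k^{-1}$ is nonincreasing during the two selected pauses and nondecreasing elsewhere. Because of the opening, $P_k^{-1}\ge mI$ at the end of the first selected pause. By (16), $P_k^{-1}\ge D_{j^*}KD_{j^*}\ge(m/3)I$ at the end of the second, and hence also at $k=k_m$. The stage starts from $P_0^{-1}=I$ if $m=1$, and from $P_{k_{m-1}}^{-1}\ge\frac{m-1}3I$ otherwise. Therefore

$$\|P_k\|\le6/m,\qquad k_{m-1}\le k\le k_m.$$

Furthermore, $k_m\le(2J+4)(k_{m-1}+2JW_1)$ and $\log W_1=O(m4^m)$. It follows that $\log k_m=O(m4^m)$, and thus $\log\log k_m=O(m)$. This proves *ii*).

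*Weights at the end of a stage.* In what follows, the constants in $O(\cdot)$ depend at most on $\|\tilde\theta_0\|$. For each fixed $j$, consider the weights in (3) at step $k_m$ that result from selecting $j$ in stage $m$, with the earlier stages unchanged. Template $j$ has weight $t_j$, and probes $j,\dots,J$ have weight $1$. Apart from zero regressors, the other terms in (3) are of three kinds:

- The terms before template $j$, including the initial term. There are at most $4U$ of them, each with weight at most $t_jm/U$.
- The later templates. Their total weight is $2t_j\sum_{i>j}W_i\le2Jh_1q^{-J-2}\le2/q$.
- The earlier probes. Their total weight is at most $t_jJh_1\le1/q$.

We call these the *discarded* terms. Their weights are bounded by deterministic numbers whose sum is at most $7/q$.

Since also $\sum_{i>j}h_i/h_j\le2/q$ and $\|D_j^{-1}\|\le1$, it follows from (3) and (16) that

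$$D_j^{-1}P_{k_m}^{-1}D_j^{-1}=K+e_1e_1^{\rm T}+O(1/q),\tag{17}$$

uniformly over $j$ and all realizations. Let $Z_j$ be the sum of the noise in probe $j$, divided by $\sqrt{h_j}$. Then $Z_1,\dots,Z_J$ are independent $\mathcal N(0,1)$ random variables, and (3) gives

$$D_j^{-1}P_{k_m}^{-1}\tilde\theta_{k_m}=Z_je_1+r_j.\tag{18}$$

The remainder $r_j$ has three parts. The part from template $j$ is centered Gaussian with variance $t_jK$. The part from the later probes is centered Gaussian with variance at most $(2/q)e_1e_1^{\rm T}$. By the triangle inequality, the part from the discarded terms has expected norm $O(1/q)$. Hence $\mathbb E\|r_j\|=O(q^{-1/2})$, and

$$\mathbb E\max_j\|r_j\|=O(Jq^{-1/2})=O(1/J).\tag{19}$$

*Estimation error.* The $(2,1)$ entry of $(K+e_1e_1^{\rm T})^{-1}$ is $-1/2$. Using (17) and (18) with $j=j^*$ yields

$$e_2^{\rm T}\tilde\theta_{k_m}=\Big(-\frac12+O(1/q)\Big)\frac{Z_{j^*}}{\sqrt m}+O\big(\max_j\|r_j\|\big).\tag{20}$$

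The selection statistic equals $Z_j-\sqrt{h_j/U}\,Z_0$, where $Z_0\triangleq\sqrt U(\bar y_0-e_1^{\rm T}\theta)\sim\mathcal N(0,1)$. Since $h_j/U\le1/q$, we have

$$Z_{j^*}\ge\max_{1\le j\le J}Z_j-2q^{-1/2}|Z_0|.\tag{21}$$

Finally, $\Pr(Z_1\ge\sqrt m)$ is asymptotic to $e^{-m/2}/\sqrt{2\pi m}$, and $2>e^{1/2}$. Thus

$$\Pr\Big(\max_{1\le j\le J}Z_j<\sqrt m\Big)\le\exp\big(-2^m\Pr(Z_1\ge\sqrt m)\big)\to0.\tag{22}$$

It follows from (19)–(22) that $\Pr(e_2^{\rm T}\tilde\theta_{k_m}\le-1/3)\to1$, which proves *iii*). $\square$

The proof of *ii*) does not depend on how $j^*$ is selected. By Corollary 1, every selection that makes the forgetting sequence causal yields a consistent estimator, with the same regressors and the same bound on $P_k$. The inconsistency in Theorem 3 is therefore due to hindsight alone.

## References

[1] T. R. Fortescue, L. S. Kershenbaum, and B. E. Ydstie. Implementation of self-tuning regulators with variable forgetting factors. *Automatica*, 17:831–835, 1981.

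[2] A. L. Bruce, A. Goel, and D. S. Bernstein. Convergence and consistency of recursive least squares with variable-rate forgetting. arXiv:2003.02737, 2020.

[3] T. L. Lai, H. Robbins, and C. Z. Wei. Strong consistency of least squares estimates in multiple regression II. *J. Multivariate Anal.*, 9:343–361, 1979.

[4] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, 10:154–166, 1982.

[5] B. Lai and D. S. Bernstein. Generalized forgetting recursive least squares: Stability and robustness guarantees. arXiv:2308.04259, 2023.

[6] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems*, 2011.

[7] Y. Russac, C. Vernade, and O. Cappé. Weighted linear bandits for non-stationary environments. *Advances in Neural Information Processing Systems*, 2019.

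[8] Y.-S. Wu. Time-uniform self-normalized concentration for discounted least squares: Limits and corrections. arXiv:2608.19643, 2026.

[9] F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

[10] P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Math.*, 2:463–470, 1935.

[11] B. Jamison, S. Orey, and W. Pruitt. Convergence of weighted averages of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 4:40–44, 1965.

[12] V. H. de la Peña, T. L. Lai, and Q.-M. Shao. *Self-Normalized Processes*. Springer, 2009.

[13] R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

## A Lemmas

The first lemma is a standard application of the method of mixtures [6, 12].

**Lemma A.1.** *Assume (1). For $i\in[0,k)$, let $X_i\in\mathbb R^{n\times p}$ be $\mathcal F_i$-measurable, and assume that $\sum_iX_iX_i^{\rm T}\le I$. Then, for all $x\ge0$,*

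$$\Pr\Big(\max_{h\le k}\Big\|\sum_{i<h}X_i\nu_i\Big\|>2\sigma\sqrt{n+x}\Big)\le e^{-x}.$$

**Proof.** Let $v_h\triangleq\sum_{i<h}X_i\nu_i$. By (1), for each $u\in\mathbb R^n$, the process

$$\exp\Big(u^{\rm T}v_h-\frac{\sigma^2}2\sum_{i<h}\|X_i^{\rm T}u\|^2\Big)$$

is a supermartingale with initial value $1$. It is bounded below by $\exp(u^{\rm T}v_h-\sigma^2\|u\|^2/2)$. Averaging over $u\sim\mathcal N(0,\sigma^{-2}I)$ gives a supermartingale with initial value $1$ that is bounded below by $2^{-n/2}\exp(\|v_h\|^2/(4\sigma^2))$. By Ville's maximal inequality, it ever exceeds $e^x$ with probability at most $e^{-x}$. $\square$

**Lemma A.2.** *Let $\varepsilon\in(0,1/2]$, and let $H_1\ge\dots\ge H_J$ belong to $\mathbb P^n$. Assume that, for all $l<m$, $H_l^{-1}H_m$ has an eigenvalue in $(\varepsilon,1-\varepsilon)$. Then $J\le\varepsilon^{-2n}$.*

**Proof.** For $l\le m$, let $1\ge\mu_1\ge\dots\ge\mu_n>0$ be the eigenvalues of $H_l^{-1}H_m$. Define $f_j(l,m)\triangleq-\log(\mu_1\cdots\mu_j)\ge0$ and $f_0\triangleq0$. The $\mu_i$ are the squared singular values of $H_m^{1/2}H_l^{-1/2}$. The product of the $j$ largest singular values is submultiplicative [13, Section 3.3], and thus

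$$f_j(l,r)\ge f_j(l,m)+f_j(m,r),\qquad l\le m\le r.\tag{23}$$

We prove by downward induction on $j$ that

$$f_j(l,m)\le\varepsilon\quad\Longrightarrow\quad m-l+1\le\varepsilon^{-2(n-j)}.$$

The case $j=0$ is the lemma.

If $f_j(l,m)\le\varepsilon$, then $\mu_1,\dots,\mu_j\ge e^{-\varepsilon}>1-\varepsilon$. For $j=n$, the assumption forces $l=m$. For $j<n$ and $l<m$, it forces $\mu_{j+1}>\varepsilon$, so that $f_{j+1}(l,m)<\varepsilon+\log(1/\varepsilon)$.

In the latter case, set $l_1=l$. Let $l_{r+1}\le m$ be the first index after $l_r$ such that $f_{j+1}(l_r,l_{r+1})>\varepsilon$, for as long as one exists. These starting points divide $\{l,\dots,m\}$ into pieces. By (23), the number of pieces is at most $2+\varepsilon^{-1}\log(1/\varepsilon)\le\varepsilon^{-2}$. Between the endpoints of each piece, $f_{j+1}\le\varepsilon$. By the induction hypothesis, each piece has at most $\varepsilon^{-2(n-j-1)}$ elements. $\square$

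**Lemma A.3.** *Let $R\ge1$ and $\eta\in(0,1]$, and define $g_R$ by (10). Let $0\le a_1<b_1\le a_2<\dots\le a_J<b_J\le k$, and let $B_1,\dots,B_J\in\mathbb N^n$. Assume that $B_m+G_{a_m}$ is nonincreasing in $m$ and that $g_R(B_m;a_m,b_m)>\eta$ for all $m$. Then $J\le(5R/\eta)^{4n}$.*

**Proof.** Define $H_m\triangleq\frac12B_m+G_{a_m}$ and $\varepsilon\triangleq(\eta/(5R))^2$. The monotonicity assumption implies that, for $l<m$,

$$H_l-H_m\ge\tfrac12(G_{a_l}-G_{a_m})\ge0.\tag{24}$$

By Lemma A.2, it suffices to show that $H_l^{-1}H_m$ has an eigenvalue in $(\varepsilon,1-\varepsilon)$.

Suppose that this fails for some $l<m$. Apply a congruence so that $H_l=I$, and define

$$Y\triangleq H_m,\qquad F\triangleq G_{a_l}-G_{a_m},\qquad D\triangleq G_{a_l}-G_{b_l}.$$

By (24) and the definitions,

$$D\le F\le2(I-Y),\qquad F\le I,\qquad Q\le G_{a_m}\le Y\le I.$$

Let $\Pi$ be the spectral projection of $Y$ for the eigenvalues that are at least $1-\varepsilon$, and let $\Pi'\triangleq I-\Pi$. The remaining eigenvalues are at most $\varepsilon$, and therefore

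$$\|D^{1/2}\Pi\|\le\|F^{1/2}\Pi\|\le\sqrt{2\varepsilon},\qquad\|Q^{1/2}\Pi'\|\le\|G_{a_m}^{1/2}\Pi'\|\le\sqrt\varepsilon.\tag{25}$$

Let $d_i\in[1,R]$, and consider

$$M\triangleq B_l+\sum_{i=a_l}^kd_iS_i=2I+\sum_{i=a_l}^k(d_i-2)S_i.$$

Note that $M\ge I$ and $|d_i-2|\le R$. Let $u$ and $v$ be unit vectors in the ranges of $\Pi$ and $\Pi'$, respectively. Splitting the last sum at $a_m$ and using the Cauchy–Schwarz inequality and (25), we obtain

$$|u^{\rm T}Mv|\le R\big(\|u\|_F\|v\|_F+\|u\|_{G_{a_m}}\|v\|_{G_{a_m}}\big)\le(1+\sqrt2)R\sqrt\varepsilon.$$

Hence $\|M\Pi-\Pi M\|=\|\Pi M\Pi'\|\le(1+\sqrt2)R\sqrt\varepsilon$. The identity

$$M^{-1}=\Pi'M^{-1}+M^{-1}\Pi+M^{-1}(M\Pi-\Pi M)M^{-1}$$

and (25) now give

$$\|Q^{1/2}M^{-1}D^{1/2}\|\le\sqrt\varepsilon+\sqrt{2\varepsilon}+(1+\sqrt2)R\sqrt\varepsilon<5R\sqrt\varepsilon=\eta.$$

Since the $d_i$ are arbitrary, this contradicts $g_R(B_l;a_l,b_l)>\eta$. $\square$
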